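\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\GLP}{G^{\rm LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{The sharp threshold for approximate permutation symmetries of a two level orthogonal array defining integer linear program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $t\le2$, Arquette and Bulutoglu determined the linear programming relaxation permutation symmetry group $\GLP$ of the integer linear program for $2$ level, $k$ factor orthogonal arrays of strength $t$. We find how far exact feasibility can be relaxed before essentially new permutations appear. The defect of a permutation is the largest absolute normalized J-characteristic of order $1,\dots,t$ that it produces from a feasible point. For fixed $t\ge2$ and $k\to\infty$, the least defect of a permutation that differs from every element of $\GLP$ on a fixed proportion $\rho\in(0,1)$ of the variables is $(c_t+o(1))(\ln k)^{-\lfloor t/2\rfloor}$. The constant $c_t$ is explicit and independent of $\rho$, and $c_2=2$. For $t=1$ and large $k$ the threshold is exactly $1/2$. We also prove an asymptotically sharp stability bound for each factor when the defect is small, and we find the least positive defect exactly for even $t$ and large $k$. The asymptotic thresholds persist if only arrays with $N$ runs are tested, where $N\ge k^{6t}$ is a multiple of $2^t$.
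\end{abstract}

\section{Introduction}

A $2$ level design with $N$ runs and $k$ factors is a list of $N$ points of $Q=\{\pm1\}^k$. Let $f(x)$ count the occurrences of the run $x$, and put $x_S=\prod_{i\in S}x_i$. The numbers $J_S=\sum_xf(x)x_S$ are the \textit{J-characteristics} of the design. The design is an orthogonal array OA$(N,k,2,t)$ exactly when $J_S=0$ for $1\le|S|\le t$, see~\cite{ST}. These arrays are therefore the solutions of the integer linear program (ILP)
\begin{equation}\label{eqn:ILP}
\min\ 0:\quad \sum_{x\in Q}f(x)=N,\quad \sum_{x\in Q}f(x)x_S=0\ \ (1\le|S|\le t),\quad f\ge0,\quad f\in\mathbb{Z}^Q.
\end{equation}
An equivalent ILP was used to classify orthogonal arrays in~\cite{BM}, by means of Margot's isomorphism pruning~\cite{Margot}. This method takes a group of permutations of the variables as input, and it prunes more when the group is larger. The permutations of $Q$ that preserve the feasible set of the linear programming (LP) relaxation of (\ref{eqn:ILP}) form the \textit{LP relaxation permutation symmetry group} $\GLP$.

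Arquette and Bulutoglu~\cite{AB} showed that $\GLP\cong S_2\wr S_k$ for $t=1$, and that $\GLP\cong S_2^k\rtimes S_{k+1}$ for $t=2$ and $k\ge4$. Geyer, Bulutoglu, and Ryan~\cite{GBR} exploited the additional symmetries at even strength in classifications. A description of $\GLP$ for all $t$ is conjectured in~\cite{AB,B26}.

These are rigidity statements: a permutation that preserves feasibility exactly belongs to a short list. We ask how far the word ``exactly'' can be weakened. Suppose that a permutation sends every feasible point to a point with $|J_S|\le\varepsilon N$ for $1\le|S|\le t$. This is the usual relaxation of $t$-wise independence~\cite{NN}. Must the permutation be in $\GLP$, or at least agree with an element of $\GLP$ on most variables?

For $t=2$ and large $k$ we obtain the following answer, where $\gamma>0$ is any constant. Membership in $\GLP$ is forced if and only if $\varepsilon<2/(k+1)$ for odd $k$, and $\varepsilon<2/(k+2)$ for even $k$. Agreement with an element of $\GLP$ on almost all variables is forced up to the much larger tolerance $(2-\gamma)/\ln k$. At tolerance $(2+\gamma)/\ln k$ there are permutations that disagree with every element of $\GLP$ on almost all variables. We locate this second transition, with its leading constant, for every fixed strength. The proofs neither use nor settle the conjectured description of $\GLP$.

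The closest earlier work that we know concerns one function or one event at a time. Kindler and Safra~\cite{KS} proved that a Boolean function close to a low degree polynomial is close to a low degree Boolean function. Applied to each factor in turn, their theorem bounds the proportion of altered runs by $O(k\varepsilon^2)$, which is informative only for $\varepsilon=O(k^{-1/2})$. Benjamini, Gurel-Gurevich, and Peled~\cite{BGP} used LP duality and the moment problem to bound the probabilities of particular events under $t$-wise independence; the event consisting of a single run is studied further in~\cite{BEKK,PYY}. We use the same two tools, but we need an asymptotically sharp bound for arbitrary events of small density. For this we use a mean field approximation in the spirit of~\cite{CD,Eldan}, which is related to Lata{\l}a's moment estimates~\cite{Latala}. Aaronson and Nguyen~\cite{AN} studied a different kind of approximate symmetry, namely orthogonal matrices that keep many points of $Q$ inside $Q$.

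\section{Preliminaries and the main results}

Throughout, $1\le t<k$. The symbols $\Pr$, $\E$ and $\|\cdot\|_n$ refer to the uniform distribution on $Q$. A subscript $A$ or $\mu$ on $\Pr$ or $\E$ replaces it by the uniform distribution on $A\subseteq Q$ or by $\mu$. The Euclidean norm of a vector $v$ is $|v|$, and $p_-=\max(-p,0)$. Let $V_d$ be the span of the $x_S$ with $|S|\le d$, and let $\nu=\dim V_t$. We regard $p\in V_d$ as a multilinear polynomial on $\mathbb{C}^k$, with homogeneous parts $p^{=j}$. The letters $c$ and $C$ denote positive constants that depend only on $t$ or $d$.

After division by $N$, the feasible set of the LP relaxation becomes the polytope $\PP$ of distributions $\mu$ on $Q$ such that $\E_\mu p=\E p$ for all $p\in V_t$. For a map $g:Q\to Q$ with coordinates $g_1,\dots,g_k$, put $g_S=\prod_{i\in S}g_i$.

\begin{defn}
The \emph{defect} of a permutation $g$ of $Q$ and its \emph{distance} from $\GLP$ are
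\[
\delta(g)=\max_{\mu\in\PP}\ \max_{1\le|S|\le t}|\E_\mu g_S|,\qquad \dist(g)=\min_{h\in\GLP}\Pr[g\ne h].
\]
For $0<\rho<1$ let $\Delta_t(k,\rho)=\min\{\delta(g):\dist(g)\ge\rho\}$.
\end{defn}

Thus $\GLP$ is the set of permutations of defect zero. Put
\[
u=\lfloor t/2\rfloor,\qquad \kappa=\begin{cases}2\,u!&\text{if $t$ is even,}\\ u!&\text{if $t$ is odd.}\end{cases}
\]
Our first two theorems give the thresholds.

\begin{thm}\label{thm:one}
For $t=1$, every permutation outside $\GLP$ has defect at least $1/2$. For each fixed $\rho\in(0,1)$ and all large $k$, $\Delta_1(k,\rho)=1/2$.
\end{thm}

\begin{thm}\label{thm:main}
Fix $t\ge2$ and let $k\to\infty$. Let $\rho\in(0,1)$ be fixed, or more generally be bounded away from $1$ with $\ln(1/\rho)=o(\ln k)$. Then
\begin{equation}\label{eqn:main}
\Delta_t(k,\rho)=(1+o(1))\frac{t\kappa}{(2\ln k)^u}.
\end{equation}
Moreover, there is a group of permutations, all of defect at most $(1+o(1))t\kappa/(2\ln k)^u$, that contains an element at distance $1-O(1/\ln k)$ from $\GLP$.
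\end{thm}

For $t=2,3,4$ the thresholds are $2/\ln k$, $3/(2\ln k)$ and $4/(\ln k)^2$. To treat smaller distances, let
\[
I(\alpha)=\tfrac{1+\alpha}2\ln(1+\alpha)+\tfrac{1-\alpha}2\ln(1-\alpha)=\sum_{j\ge1}\frac{\alpha^{2j}}{2j(2j-1)},
\]
and put $\Lambda_k(L)=k\alpha^2$, where $\alpha\in[0,1]$ solves $I(\alpha)=\min(L/k,\ln2)$. The series shows that $I$ is an increasing convex function of $\alpha^2$, with $\alpha^2/2\le I(\alpha)\le\alpha^2$. Hence $\Lambda_k$ is concave and nondecreasing, $\Lambda_k(L)\le\min(2L,k)$, and $\Lambda_k(L)\ge L$ for $L\le k\ln2$. Also $\Lambda_k(L)\sim2L$ if $L=o(k)$, and $\Lambda_k(L')\sim\Lambda_k(L)$ if $L'\sim L$.

\begin{thm}\label{thm:stab}
Fix $t\ge2$.
\begin{enumerate}
\item[(a)] For each $\gamma\in(0,1)$ there is a $\delta_0>0$, independent of $k$, with the following property. If $0<\delta(g)\le\delta_0$, then there is an $h\in\GLP$ such that, for every $i$,
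\[
\Pr[g_i\ne h_i]=e^{-L}>0\quad\text{implies}\quad\delta(g)\ge(1-\gamma)\kappa/\Lambda_k(L)^u.
\]
\item[(b)] If $L\to\infty$ and $L\le(k-1)\ln2$, then there is a permutation $g$ with $\delta(g)\le(1+o(1))\kappa/\Lambda_k(L)^u$ and $\Pr[g_1\ne h_1]\ge e^{-L}$ for every $h\in\GLP$.
\end{enumerate}
\end{thm}

For $t=2$, part (a) gives $\Pr[g_i\ne h_i]\le e^{-(1-\gamma)/\delta(g)}$, and part (b) shows that $1-\gamma$ cannot be replaced by $1+\gamma$.

\begin{cor}\label{cor:all}
Fix $t\ge2$, let $k\to\infty$, and let $\rho\ge2^{1-k}$ be bounded away from $1$. Then $\Delta_t(k,\rho)=\Theta\big((\ln(k/\rho))^{-u}\big)$. If $\ln(1/\rho)/\ln k\to\infty$, then $\Delta_t(k,\rho)\sim\kappa/\Lambda_k(\ln(1/\rho))^u$.
\end{cor}

Let $\omega(k,t)=\max_{\mu\in\PP}\mu(y)$. This does not depend on the run $y$, since sign changes preserve $\PP$.

\begin{thm}\label{thm:exact}
For fixed even $t$ and all large $k$, the least defect of a permutation outside $\GLP$ is $2\omega(k,t)$, and every transposition attains it. For $t=2$ it equals $2/(k+1)$ if $k$ is odd and $2/(k+2)$ if $k$ is even.
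\end{thm}

Define $\delta_N(g)$ in the same way as $\delta(g)$, but with $\mu=f/N$ ranging only over the integer solutions $f$ of (\ref{eqn:ILP}).

\begin{thm}\label{thm:int}
If $N\ge2\nu^5$ is a multiple of $2^t$, then $\delta(g)-8\nu^5/N\le\delta_N(g)\le\delta(g)$ for every $g$. Consequently, Theorem~\ref{thm:main} and Corollary~\ref{cor:all} hold with $\delta_N$ in place of $\delta$ for all multiples $N\ge k^{6t}$ of $2^t$.
\end{thm}

We now collect the known facts that are needed. By~\cite[Lemma 4]{AB}, a permutation $h$ is in $\GLP$ if and only if $h_S\in V_t$ for all $|S|\le t$. LP duality gives, for every $\psi:Q\to\mathbb{R}$,
\begin{equation}\label{eqn:dual}
\max_{\mu\in\PP}\E_\mu\psi=\min\{\E p:p\in V_t,\ p\ge\psi\text{ on }Q\},
\end{equation}
see~\cite{Bazzi,BGP}. If a run is identified with the set of its negative positions, then M\"obius inversion gives
\begin{equation}\label{eqn:interp}
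p(x)=\sum_{S\subseteq x,\ |S|\le d}\ \sum_{y\subseteq S}(-1)^{|S|-|y|}p(y)\qquad(p\in V_d).
\end{equation}
So $2^d\E p$ is an integer whenever $p\in V_d$ is integer valued on $Q$. Also, an element of $V_t$ is determined by $\nu$ of its values, so $|\GLP|\le2^{k\nu}$. A nonzero $p\in V_d$ satisfies $\Pr[p\ne0]\ge2^{-d}$, see~\cite[Chapter 3]{OD}.

The Kindler--Safra theorem~\cite{KS}, see also~\cite[Theorem 1.1]{DFH}, says the following. If $\psi:Q\to\{\pm1\}$ has $L^2$ distance $\varepsilon\le c$ from $V_d$, then $\Pr[\psi\ne\psi']\le C\varepsilon^2$ for some $\pm1$ valued $\psi'\in V_d$.

For $0\le\sigma\le1$, the operator $T_\sigma p=\sum_j\sigma^jp^{=j}$ preserves nonnegativity and means. The hypercontractive inequality says that $\|T_\sigma p\|_{n'}\le\|p\|_n$ if $1<n\le n'$ and $\sigma^2\le(n-1)/(n'-1)$, see~\cite[Chapters 9 and 10]{OD}. It has the following standard consequences.

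\begin{lem}\label{lem:hyp}
Let $p\in V_d$, let $n\ge2$ be real, and let $A,B\subseteq Q$.
\begin{enumerate}
\item[(a)] $\|p\|_n\le n^{d/2}\|p\|_2$ and $\|p\|_2\le e^d\|p\|_1$.
\item[(b)] $\|p\|_{2n}\le K\|p\|_n$, where $K\ge1$ depends only on $d$.
\item[(c)] If $\Pr A\ge e^{-L}$ with $L\ge1$, then $\E_Ap^2\le e(2L)^d\|p\|_2^2$. Furthermore, $\sum_{|S|\le d}(\E_Ax_S)^2\le e(2L)^d$, and $\sum_j(\E_Ax_ix_j)^2\le2eL$ for each $i$.
\item[(d)] $\E[\one_A\,T_\sigma\one_B]\le(\Pr A\,\Pr B)^{1/(1+\sigma)}$ for $0<\sigma\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (d) are in~\cite[Chapters 9 and 10]{OD}. Interpolating $T_\sigma p$ at $d+1$ values of $\sigma$ gives $\|p^{=j}\|_n\le C\|p\|_n$, and hypercontractivity gives $\|p^{=j}\|_{2n}\le3^{j/2}\|p^{=j}\|_n$. This proves (b). For (c), use $\E_Ap^2\le(\E_A|p|^{2L})^{1/L}\le e\|p\|_{2L}^2$ and (a). The other two bounds follow by duality, since $|\E_Ap|$ and $|\E_Ax_ip|$ are at most $(\E_Ap^2)^{1/2}$.
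\end{proof}

Finally, $H_j$ is the monic Hermite polynomial of degree $j$. It has $j$ distinct real zeros. For a standard normal $Z$ we have $\E H_j(Z)^2=j!$ and $\E H_j(Z)e^{\ii\theta Z}=(\ii\theta)^je^{-\theta^2/2}$.

\section{The proof for strength one}

\begin{proof}[{\bf Proof of Theorem \ref{thm:one}}]
Suppose that $\delta(g)<1/2$, and fix $i$. The runs $x,-x$ form an array of strength one, on which $g_i$ has mean $0$ or $\pm1$. Hence $g_i(-x)=-g_i(x)$. Let a superscript indicate the coordinates of $x$ that are negated. For $a\ne b$, the runs $x,x^{ab},-x^a,-x^b$ also form an array of strength one. The mean of $g_i$ on it is a multiple of $1/2$, so it is zero. Therefore
\[
g_i(x)+g_i(x^{ab})-g_i(x^a)-g_i(x^b)=0
\]
for all $x$ and $a\ne b$. This says that $g_i\in V_1$, so $g\in\GLP$.

For the upper bound, choose $n=\lfloor k/3\rfloor$ disjoint triples of factors. Let $g$ be the involution that negates each triple whose three entries are equal. On a triple $\{a,b,i\}$ we have $g_i=(x_i-x_a-x_b-x_ax_bx_i)/2$, so $\delta(g)\le1/2$. By~\cite[Theorem 1]{AB}, each $h\in\GLP$ is a signed permutation of the factors. Choose one $i$ from each triple. The event $g_i=h_i$ has probability at most $3/4$ and depends on the triple and at most one other coordinate. Each such event shares coordinates with at most four others. So at least $n/5$ of the events are mutually independent, and $\dist(g)\ge1-(3/4)^{n/5}$.
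\end{proof}

\section{The proofs of the upper bounds}

In Sections 4 to 6 we fix $t\ge2$. Since $\E_\mu x_S=0$, we have
\begin{equation}\label{eqn:basic}
|\E_\mu g_S|\le2\Pr\nolimits_\mu[g_S\ne x_S]\qquad(\mu\in\PP,\ 1\le|S|\le t).
\end{equation}
We therefore alter each factor only on a set that is light under every $\mu\in\PP$. A \textit{cell} of height $R$ is a set $W=\{x:x_j=s,\ \ell(x)\ge R\}$, where $s=\pm1$ and $\ell$ is $n^{-1/2}$ times a signed sum of $n$ coordinates other than $x_j$. We use the classical binomial estimate
\begin{equation}\label{eqn:binom}
\Pr[\ell\ge\alpha\sqrt n]\ge e^{-(1+o(1))nI(\alpha)}\qquad(0<\alpha\le1,\ \alpha^2n\to\infty),
\end{equation}
which follows from Stirling's formula.

\begin{lem}\label{lem:cell}
If $n,R\to\infty$, then $\mu(W)\le(1+o(1))\kappa/(2R^{2u})$ uniformly in $\mu\in\PP$.
\end{lem}

\begin{proof}
Let $p=H_u(\ell)^2$ for even $t$, and $p=H_u(\ell)^2(1+sx_j)/2$ for odd $t$. Then $p\in V_t$ is nonnegative, and $p\ge(1-o(1))R^{2u}$ on $W$. The moments of $\ell$ tend to those of $Z$, so $\E_\mu p=\E p\to\kappa/2$.
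\end{proof}

\begin{lem}\label{lem:group}
There is a group as described in the last sentence of Theorem~\ref{thm:main}.
\end{lem}

\begin{proof}
Let $n=\lfloor k/2\rfloor$ and $b=\lceil\ln k\rceil$. Among the last $k-n-1$ factors choose $M=\lfloor(k-n-1)/b\rfloor$ disjoint blocks of size $b$. Let $R$ be the largest number with $\Pr[\ell\ge R]\ge(\ln k)/M$. By (\ref{eqn:binom}), $R^2\ge(2-o(1))\ln k$.

Form $M$ cells $\{x_{n+1}=s,\ \ell\ge R\}$, where each $\ell$ involves $x_1,\dots,x_n$ and all signs are independent and uniform. A given run lies in none of them with probability at most $(1-(\ln k)/(2M))^M\le k^{-1/2}$. Fix cells that leave at most this proportion of $Q$ uncovered. Let $W_j$ be the $j$th cell with the earlier cells removed.

Let $\Gamma$ consist of the permutations that fix all uncovered runs and change only block $j$ of each run in $W_j$. Membership in $W_j$ depends only on the first $n+1$ coordinates. Hence $\Gamma$ is a direct product of symmetric groups acting on orbits of size $2^b$. A set $S$ with $|S|\le t$ meets at most $t$ blocks, so $\{g_S\ne x_S\}$ lies in a union of $t$ cells for each $g\in\Gamma$. By (\ref{eqn:basic}) and Lemma~\ref{lem:cell}, $\delta(g)\le(1+o(1))t\kappa/(2\ln k)^u$.

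A uniform permutation of $2^b$ points takes prescribed values at $j$ given points with probability at most $(2^b-j)!/(2^b)!\le(e/2^b)^j$. Put $m=\lceil3\cdot2^k/b\rceil$. The probability that a uniform $g\in\Gamma$ agrees with some $h\in\GLP$ on some $m$ covered runs is at most
\[
2^{k\nu}\,2^{2^k}(e/2^b)^m\le2^{k\nu-2^k}<1
\]
for large $k$. So some $g\in\Gamma$ has $\dist(g)\ge1-k^{-1/2}-3/b$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:stab}(b)}]
Fix $\gamma\in(0,1)$. Put $n=k-2$, $\ell=(x_2+\dots+x_{k-1})/\sqrt n$, $R^2=(1-\gamma)\Lambda_k(L)$ and $W=\{x_k=1,\ \ell\ge R\}$. Since $I$ is convex in $\alpha^2$, we have $nI(R/\sqrt n)\le(1-\gamma)L$ for large $k$. So (\ref{eqn:binom}) gives $\Pr W\ge e^{-L}$ for large $L$.

The cell $W$ is a union of pairs of runs that differ only in the first factor. Let $g$ swap the two runs in each of $\lceil2^{k-1}e^{-L}\rceil$ such pairs. Then $e^{-L}\le\Pr[g_1\ne x_1]\le2e^{-L}$. If $h\in\GLP$, then either $h_1=x_1$ or $\Pr[h_1\ne x_1]\ge2^{-t}$. In both cases $\Pr[g_1\ne h_1]\ge e^{-L}$ for large $L$. By (\ref{eqn:basic}) and Lemma~\ref{lem:cell}, $\delta(g)\le(1+o(1))\kappa/R^{2u}$. Now let $\gamma$ tend to zero slowly.
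\end{proof}

\section{The proofs of the lower bounds}

We first find the nearby element of $\GLP$, without regard to constants.

\begin{lem}\label{lem:round}
If $\delta=\delta(g)>0$ is sufficiently small in terms of $t$, then there is an $h\in\GLP$ with $\Pr[g_S\ne h_S]\le\exp(-c\delta^{-1/u})$ for all $|S|\le t$.
\end{lem}

\begin{proof}
Fix $S$ with $1\le|S|\le t$. By (\ref{eqn:dual}) there are $p,p'\in V_t$ with $p\ge g_S$, $p'\ge-g_S$ and $\E p,\E p'\le\delta$. Put $q(x)=(p+p')(x)+(p+p')(-x)$. Then $q\in V_{2u}$, $0\le p-g_S\le q$ and $\E q\le4\delta$. Lemma~\ref{lem:hyp}(a), applied to $q$, gives
\begin{equation}\label{eqn:err}
\|p-g_S\|_n\le C\delta n^u\qquad(n\ge2).
\end{equation}
By the Kindler--Safra theorem there is a $\pm1$ valued $\psi_S\in V_t$ with $\Pr[g_S\ne\psi_S]\le C\delta^2$. Suppose that this probability is $e^{-L}>0$, so that $\|g_S-\psi_S\|_n=2e^{-L/n}$. Lemma~\ref{lem:hyp}(b) for $p-\psi_S$, together with (\ref{eqn:err}), yields
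\[
e^{-L/(2n)}\le Ke^{-L/n}+C\delta n^u.
\]
Take $n=L/(2\ln(2K))$, which is at least $2$ for small $\delta$. We get $1/(4K)\le C\delta L^u$. Thus $\Pr[g_S\ne\psi_S]\le\beta$, where $\beta=\exp(-c\delta^{-1/u})$.

Let $h=(\psi_{\{1\}},\dots,\psi_{\{k\}})$. The function $h_S-\psi_S\in V_{t^2}$ is nonzero with probability at most $(t+1)\beta<2^{-t^2}$, so $h_S=\psi_S\in V_t$. Let $S\ne S'$ have size at most $t$. Since $g$ is a permutation, $\E g_Sg_{S'}=0$, and so $|\E h_Sh_{S'}|\le4\beta$. This mean is a multiple of $2^{-2t}$, so it vanishes. Hence the $\nu$ functions $h_S$ with $|S|\le t$ form an orthonormal basis of $V_t$. In particular each $x_i$ is a function of $h(x)$. So $h$ is a permutation, and $h\in\GLP$.
\end{proof}

Replacing $g$ by $g\circ h^{-1}$ changes neither $\delta(g)$ nor $\dist(g)$, and turns $\Pr[g_S\ne h_S]$ into $\Pr[g_S\ne x_S]$. After this replacement we call $g$ \textit{normalized} and put $B_S=\{g_S\ne x_S\}$ and $B_i=B_{\{i\}}$. Since $x_S\one_{B_S}=(x_S-g_S)/2$, for each $S$ with $1\le|S|\le t$ there is a $p\in V_t$ with
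\begin{equation}\label{eqn:cert}
p\ge x_S\one_{B_S},\qquad\E p\le\delta/2,\qquad\E p_-\le\Pr B_S\le e^{-c\delta^{-1/u}},\qquad\|p\|_2\le C\delta.
\end{equation}
The first two properties come from (\ref{eqn:dual}). The last follows from $\|p\|_1=\E p+2\E p_-$ and Lemma~\ref{lem:hyp}(a).

The next three lemmas bound how large such an almost nonnegative polynomial can be on sets of given density. The first replaces the points of a set by short vectors. Its proof uses successive conditional means and the chain rule for entropy, as in Marton's method~\cite{Marton}.

\begin{lem}\label{lem:field}
Let $\Pr A\ge e^{-L}$ with $L\ge1$. There is a map $w:A\to[-1,1]^k$ with $|w(x)|^2\le\Lambda_k(L+L^{2/3})\le4L$ such that, for all $d\ge1$ and $p\in V_d$,
\[
\E_A|p(x)-p(w(x))|\le CL^{d/2-1/6}\|p\|_2.
\]
\end{lem}

\begin{proof}
Let $x$ be uniform on $A$. Put $m_i=\E_A[x_i\mid x_1,\dots,x_{i-1}]$ and $\xi_i=x_i-m_i$. Since $1/|A|=\prod_i\frac{1+m_ix_i}2$, the sum $\sum_i\ln(1+m_ix_i)$ equals the constant $\ln(1/\Pr A)\le L$. Given the earlier coordinates, its $i$th term has mean $I(m_i)$ and variance
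\[
(1-m_i^2)\operatorname{artanh}^2m_i\le m_i^2\le2I(m_i),
\]
where the variance is zero if $|m_i|=1$. Hence $\Phi=\sum_iI(m_i)$ has mean at most $L$ and variance at most $2L$. The event $A'=\{\Phi\le L+L^{2/3}\}$ fails with probability at most $2L^{-1/3}$. Let $w=m$ on $A'$ and $w=0$ elsewhere. Jensen's inequality gives the bound on $|w|^2$.

Let $\bar m_i=m_i$ if $m_1^2+\dots+m_i^2\le4L$, and $\bar m_i=0$ otherwise. Then $\bar m_i$ depends only on $x_1,\dots,x_{i-1}$, we always have $|\bar m|^2\le4L$, and $\bar m=m$ on $A'$. Suppose that each of $z^1,\dots,z^j$ is $\bar m$ or $\xi$, and that $j'$ of them are $\bar m$. We claim that, for any real coefficients,
\begin{equation}\label{eqn:words}
\E_A\Big(\sum_{i_1<\dots<i_j}a_{i_1\dots i_j}z^1_{i_1}\cdots z^j_{i_j}\Big)^2\le(4L)^{j'}\sum_{i_1<\dots<i_j}a_{i_1\dots i_j}^2.
\end{equation}
Write the sum on the left as $\sum_iF_iz_i^j$. Here $F_i$ is a sum of the same kind with $j-1$ factors, and it depends only on $x_1,\dots,x_{i-1}$. If $z^j=\xi$, the terms are orthogonal and the left side is at most $\sum_i\E_AF_i^2$. If $z^j=\bar m$, it is at most $4L\sum_i\E_AF_i^2$ by the Cauchy--Schwarz inequality. So (\ref{eqn:words}) follows by induction on $j$.

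On $A'$ we have $p(x)-p(w)=p(\bar m+\xi)-p(\bar m)$. This expands into at most $2^{d+1}$ sums as in (\ref{eqn:words}), each with $j'\le d-1$. So $A'$ contributes at most $CL^{(d-1)/2}\|p\|_2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:hyp}(c), its complement contributes at most $CL^{-1/6}L^{d/2}\|p\|_2$.
\end{proof}

Below we use that $q^{=j}$ is the diagonal of a symmetric $j$-linear form on $\mathbb{C}^k$ of norm at most $\|q\|_2$. This follows from the Cauchy--Schwarz inequality. In particular, $|q^{=j}(v)|\le\|q\|_2|v|^j$.

\begin{lem}\label{lem:gauss}
Fix $r$. Let $k$, $q\in V_{2u}$ and $v_1,\dots,v_r\in\mathbb{R}^k$ vary along a sequence. Suppose that $\|q\|_2=O(1)$, that $\E q_-\to0$, that the entries of the $v_a$ tend to zero uniformly, and that the Gram matrix $\mathbf{G}$ of the $v_a$ has all eigenvalues at most $1$. Then
\[
u!\sum_{a=1}^rq^{=2u}(v_a)\le\E q+o(1).
\]
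\end{lem}

\begin{proof}
Choose $y_1,\dots,y_r\in\mathbb{R}^r$ with Gram matrix $\mathbf{I}-\mathbf{G}$. Append $n$ copies of $y_a/\sqrt n$ to $v_a$, where $n\to\infty$, and let $q$ ignore the new coordinates. We may thus assume that the $v_a$ are orthonormal.

For $\theta\in\mathbb{R}^r$ put $z=\sum_a\theta_av_a$. The polynomials $\theta\mapsto q(z)$ have degree at most $2u$ and are uniformly bounded on the unit ball. So it suffices to treat a subsequence along which they converge to a polynomial $\sum_\beta c_\beta\theta^\beta$. Then $\E q\to c_0$ and $q^{=2u}(v_a)\to c_{2ue_a}$, where $e_a$ is the $a$th unit vector.

For fixed $\theta$ we have $|z|=|\theta|$ and $\max_j|z_j|\to0$. With the tangent taken entrywise, $|\tan z-z|\to0$. Therefore
\[
\E\big[q(x)e^{\ii\langle z,x\rangle}\big]=q(\ii\tan z)\prod_j\cos z_j\longrightarrow e^{-|\theta|^2/2}\sum_\beta c_\beta(\ii\theta)^\beta.
\]
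The limit is the Fourier transform of $F$ times the standard Gaussian density on $\mathbb{R}^r$, where $F(y)=\sum_\beta c_\beta\prod_aH_{\beta_a}(y_a)$. Replacing $q$ by $q+q_-$ on the left does not change the limit, and makes the left side the Fourier transform of a nonnegative measure on $\mathbb{R}^r$. By L\'evy's continuity theorem and uniqueness of Fourier transforms, $F\ge0$.

Let $\lambda$ be the Gauss quadrature distribution on the zeros of $H_u$. It has the same moments as $Z$ up to order $2u-1$. So $\E_\lambda H_j=0$ for $1\le j<2u$. Since $H_{2u}-H_u^2$ has degree less than $2u$ and $H_u$ vanishes on the support of $\lambda$, we also have $\E_\lambda H_{2u}=-u!$. Integrating $F$ against $\lambda^{\otimes r}$ gives $0\le c_0-u!\sum_ac_{2ue_a}$.
\end{proof}

\begin{lem}\label{lem:cap}
Fix $r$, and let $L\to\infty$ with $L\le k\ln2$. Let $A_1,\dots,A_r$ have probability at least $e^{-L}$, and let $w_1,\dots,w_r$ be their maps from Lemma~\ref{lem:field}, evaluated at independent uniform points. Suppose that $\E|\langle w_a,w_b\rangle|=o(L)$ for $a\ne b$. If $q\in V_{2u}$ satisfies $\|q\|_2=O(L^{-u})$ and $\E q_-=o(L^{-u})$, then
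\[
u!\sum_{a=1}^r\E_{A_a}q\le\Lambda_k(L)^u\,\E q+o(1).
\]
\end{lem}

\begin{proof}
We have $q^{=j}(w_a)=O(L^{j/2-u})$. So Lemma~\ref{lem:field} gives $\E_{A_a}q=\E\,q^{=2u}(w_a)+o(1)$. By Markov's inequality there is a $\Lambda\sim\Lambda_k(L)$ such that, with probability $1-o(1)$, the Gram matrix of the $w_a$ has all eigenvalues at most $\Lambda$. Since $q^{=2u}(w_a)$ is bounded, some outcome in this event satisfies
\[
\sum_aq^{=2u}(w_a)\ge\sum_a\E_{A_a}q-o(1).
\]
Apply Lemma~\ref{lem:gauss} to $\Lambda^uq$ and $v_a=w_a/\sqrt\Lambda$. The entries of $v_a$ are at most $\Lambda^{-1/2}=o(1)$ in absolute value, as required.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:stab}(a)}]
Take $h$ from Lemma~\ref{lem:round}. If the claim fails, there is a sequence of normalized $g$ and indices $i$ with $\delta\to0$, $\Pr B_i=e^{-L}$ and $\delta\Lambda_k(L)^u<(1-\gamma)\kappa$. Then $L\to\infty$ and $\delta=O(L^{-u})$. Take $p$ from (\ref{eqn:cert}) with $S=\{i\}$, and put $A=B_i\cap\{x_i=1\}$. Then $p\ge1$ on $A$. Since $\E[x_i\one_{B_i}]=\E(x_i-g_i)/2=0$, we have $\Pr A=e^{-L}/2$.

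For even $t$ let $q=p$. For odd $t$ let $\sigma=1-L^{-1/2}$ and
\[
q(x)=p(x)+\sigma^{-t}(T_\sigma p)(-x).
\]
The terms of degree $t$ cancel, so $q\in V_{2u}$. Since $p\ge-\one_{B_i}$, Lemma~\ref{lem:hyp}(d) gives
\[
\E_{-A}T_\sigma p\ge-2e^Le^{-2L/(1+\sigma)}=-2e^{-\sqrt L/(1+\sigma)}=-o(1).
\]
So for either parity, $\E_Aq\ge1-o(1)$ and $\E q\le(1+o(1))u!\,\delta/\kappa$. Also $\|q\|_2=O(L^{-u})$ and $\E q_-=O(e^{-L})$. Lemma~\ref{lem:cap}, with $r=1$ and $L+\ln2$ in place of $L$, gives $\delta\Lambda_k(L)^u\ge\kappa-o(1)$. This is a contradiction.
\end{proof}

Theorem~\ref{thm:stab}(a) gives (\ref{eqn:main}) up to the factor $t$. To gain this factor, we find $t$ factors that are altered in nearly orthogonal directions and test their interaction.

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
By Lemma~\ref{lem:group} only the lower bound remains. Let $g$ be normalized with $\dist(g)\ge\rho$ and $\delta=\Delta_t(k,\rho)$. Put $L=\ln(2k/\rho)\sim\ln k$. The upper bound gives $\delta=O(L^{-u})$, so $\Pr B_S\le k^{-c}$ for all $|S|\le t$.

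Let $A_i\subseteq B_i$ be the set of runs whose first altered coordinate is $i$. These sets are disjoint, and their union has probability at least $\rho$. Discard those of probability less than $e^{-L}$. The union $U$ of the others has $\Pr U\ge\rho/2$. Hence $\pi=\max_i\Pr B_i/\Pr U\le k^{-c+o(1)}$. Define $w$ on $U$ by applying Lemma~\ref{lem:field} to each remaining $A_i$.

Choose $x^1,\dots,x^t$ independently and uniformly from $U$, and define $i_a$ by $x^a\in A_{i_a}$. Let $a\ne b$. Any given index equals $i_b$ with probability at most $\pi$. So $\Pr[i_a=i_b]\le\pi$, and by Lemma~\ref{lem:hyp}(c),
\[
\E\sum_{T\ni i_b,\ |T|\le2t}(\E_{A_{i_a}}x_T)^2\le C\pi L^{2t}=o(1).
\]
Also $\Pr[x^a\in B_{i_b}]\le\pi$. Next condition on $z=w(x^b)$, and apply Lemmas~\ref{lem:field} and~\ref{lem:hyp}(c) to the linear form $\langle z,x\rangle$. Since $|z|\le2\sqrt L$ and $\ln(1/\rho)=o(L)$, we get
\[
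\E|\langle z,w(x^a)\rangle|\le\E_U|\langle z,x\rangle|+CL^{1/3}|z|\le C\sqrt L\Big(\sqrt{1+\ln(2/\rho)}+L^{1/3}\Big)=o(L).
\]
Given the indices, the $x^a$ are independent and uniform on the sets $A_{i_a}$. By Markov's inequality we can therefore fix distinct $i_1,\dots,i_t$ such that these sets satisfy the orthogonality hypothesis of Lemma~\ref{lem:cap} and, for all $a\ne b$,
\begin{equation}\label{eqn:good}
\Pr\nolimits_{A_{i_a}}[B_{i_b}]=o(1),\qquad\sum_{T\ni i_b,\ |T|\le2t}(\E_{A_{i_a}}x_T)^2=o(1).
\end{equation}

Let $S=\{i_1,\dots,i_t\}$ and take $p$ from (\ref{eqn:cert}). Multiplying $p\ge x_S\one_{B_S}$ by $1+x_S$ gives
\begin{equation}\label{eqn:sign}
(1+x_S)p\ge(1+x_S)\one_{B_S}\ge0.
\end{equation}
Fix $a$ and write $A=A_{i_a}$. The set $B_S$ is the symmetric difference of $B_{i_1},\dots,B_{i_t}$. Hence (\ref{eqn:good}) gives $\Pr_A[B_S]=1-o(1)$. Since $t\ge2$, it also gives $\E_Ax_S=o(1)$. By the Cauchy--Schwarz inequality,
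\[
|\E_{\pm A}[x_Sp]|^2\le\|p\|_2^2\sum_{|S'|\le t}(\E_Ax_{S\triangle S'})^2.
\]
The terms in which $S\triangle S'$ contains some $i_b$ with $b\ne a$ sum to $o(1)$ by (\ref{eqn:good}). In the remaining terms $S'\supseteq S\setminus\{i_a\}$, so $S\triangle S'$ is $\emptyset$, $\{i_a\}$ or a pair $\{i_a,j\}$. These terms sum to $O(L)$ by Lemma~\ref{lem:hyp}(c). Thus $\E_{\pm A}[x_Sp]=O(L^{1/2-u})=o(1)$. Averaging (\ref{eqn:sign}) over $A$ and over $-A$ now gives
\[
\E_Ap\ge1-o(1),\qquad\E_{-A}p\ge-o(1).
\]

Let $q=p$ for even $t$, and $q(x)=p(x)+p(-x)$ for odd $t$. Then $q\in V_{2u}$, $\E q\le u!\,\delta/\kappa$, $\|q\|_2=O(L^{-u})$ and $\E q_-\le2k^{-c}$. Moreover $\E_{A_{i_a}}q\ge1-o(1)$ for every $a$. Lemma~\ref{lem:cap} with $r=t$ gives $t\kappa\le(2L)^u\delta+o(1)$, which is the required bound.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:all}}]
If $\dist(g)\ge\rho$ and $h\in\GLP$, then $\Pr[g_i\ne h_i]\ge\rho/k$ for some $i$. So Theorem~\ref{thm:stab}(a) gives
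\[
\Delta_t(k,\rho)\ge(1-o(1))\kappa/\Lambda_k(\ln(k/\rho))^u.
\]
Permutations of defect above $\delta_0$ also obey this bound, since its right side tends to zero. Both lower bounds follow. For the upper bounds, use Lemma~\ref{lem:group} if $\rho>1/k$, and Theorem~\ref{thm:stab}(b) with $L=\ln(1/\rho)$ otherwise.
\end{proof}

\section{The proof of the exact result for even strength}

In this section $t=2u$, $k$ is large, and $\omega=\omega(k,t)$. If $g$ is the transposition of the runs $y$ and $y'$, then $\E_\mu g_S=(\mu(y)-\mu(y'))(y'_S-y_S)$ for $\mu\in\PP$ and $1\le|S|\le t$. So $\delta(g)\le2\omega$. Also $g\notin\GLP$, since a nonidentity element of $\GLP$ moves at least a proportion $2^{-t}$ of the runs.

The pairing of zeros in the next proof is familiar from the study of $\omega$, see~\cite{PYY}.

\begin{lem}\label{lem:support}
Let $y\in Q$ and $\ell=\langle y,x\rangle/\sqrt k$. There is a $\mu\in\PP$ with $\mu(y)=\omega$ that is constant on each level set of $\ell$, and such that $|\ell|\le C$ at every other point of its support.
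\end{lem}

\begin{proof}
Average an optimal distribution over the signed permutations that fix $y$, and call the result $\mu$. We have $\omega H_u(\sqrt k)^2\le\E_\mu H_u(\ell)^2=u!+o(1)$. Theorem~\ref{thm:stab}(a), applied to a transposition, gives $2\omega\ge(1-o(1))\kappa/k^u$. Hence $\omega\sim u!/k^u$, and
\[
\E_\mu[H_u(\ell)^2\one_{x\ne y}]=o(1).
\]
Let $\zeta$ be a zero of $H_u$ and write $H_u(s)=(s-\zeta)F(s)$. Then $\E_\mu[F(\ell)^2\one_{x\ne y}]\to\E F(Z)^2>0$. So the support of $\mu$ contains a point with $\ell=\zeta+o(1)$.

By (\ref{eqn:dual}) and the same averaging, there is a univariate polynomial $\phi$ of degree at most $2u$ with $\phi(\ell)\ge\one_{x=y}$ and $\E\phi(\ell)=\omega$. Then $\phi(\ell)$ vanishes on the support of $\mu$ away from $y$. Consider one of the $u$ values $s=\zeta+o(1)$ found above. We have $\phi(s)=0$ and $\phi(s\pm2/\sqrt k)\ge0$. So $\phi$ has at least two zeros, counted with multiplicity, within $2/\sqrt k$ of $s$. These account for all zeros of $\phi$, which are therefore bounded.
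\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:exact}}]
Let $0<\delta=\delta(g)\le2\omega$. We must show that $\delta=2\omega$. Since $\omega=O(k^{-u})$, we may normalize $g$, and then $\Pr B_i\le e^{-ck}$ for all $i$. Some $B_i$ is nonempty. As $\E[x_i\one_{B_i}]=0$, it contains a run $y$ with $y_i=1$. Take $p$ from (\ref{eqn:cert}) with $S=\{i\}$, and take $\mu$ from Lemma~\ref{lem:support}. Then $p(y)\ge1$, and $p\ge0$ outside $B_i$.

Let $\Sigma\ne\{y\}$ be a level set of $\ell$ in the support of $\mu$. Since $|\ell|\le C$ there, $\Pr\Sigma\ge c/\sqrt k$. The restrictions of $V_t$ to $\Sigma$ form a space of dimension at most $\nu$ that is invariant under a transitive group. So the sum of the squares of an orthonormal basis of this space is a constant, at most $\nu$. It follows that $\max_\Sigma p^2\le\nu\,\E_\Sigma p^2$, and hence that $\max_\Sigma|p|\le\nu\,\E_\Sigma|p|$. Thus
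\[
\E_\Sigma p=\E_\Sigma|p|-2\E_\Sigma p_-\ge\Big(1-2\nu\frac{\Pr B_i}{\Pr\Sigma}\Big)\E_\Sigma|p|\ge0.
\]
Therefore $\delta/2\ge\E p=\E_\mu p\ge\omega$. Finally, $\omega(k,2)$ is $1/(k+1)$ for odd $k$ and $1/(k+2)$ for even $k$, by~\cite[Proposition 25]{BGP}.
\end{proof}

\section{The proof for integer solutions}

\begin{proof}[{\bf Proof of Theorem \ref{thm:int}}]
Clearly $\delta_N(g)\le\delta(g)$. Let $\mu$ be a vertex of $\PP$ at which $\delta(g)$ is attained. Its support has at most $\nu$ points, so it gives some run weight at least $1/\nu$. Let $Y$ be the set of the $\nu$ runs with at most $t$ negative entries. Move this heavy run to each point of $Y$ by sign changes, and average the results. We obtain a $\mu_0\in\PP$ that is supported on at most $\nu^2$ runs and is at least $\nu^{-2}$ on $Y$. The function
\[
f'=(N-2\nu^5)\mu+2\nu^5\mu_0
\]
is LP feasible, is supported on at most $2\nu^2$ runs, and is at least $2\nu^3$ on $Y$.

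By (\ref{eqn:interp}) there are numbers $a_{xy}$ with $|a_{xy}|\le\nu$ such that $p(x)=\sum_{y\in Y}a_{xy}p(y)$ for all $p\in V_t$. For each $x\notin Y$, remove the fractional part of $f'(x)$ and add $a_{xy}$ times this part at each $y\in Y$. The resulting $f$ satisfies the equalities in (\ref{eqn:ILP}). It is nonnegative, because each value on $Y$ changes by at most $2\nu^3$. It is integral outside $Y$. The equations $\sum_{x\supseteq S}f(x)=N/2^{|S|}$ for $|S|\le t$ show, by downward induction on $|S|$, that it is integral on $Y$ too. Finally,
\[
\sum_x|f(x)-N\mu(x)|\le4\nu^5+2\nu^2+2\nu^4\le8\nu^5,
\]
which proves the inequality. For $N\ge k^{6t}$ the error is $O(k^{-t})$, whereas all thresholds in Theorem~\ref{thm:main} and Corollary~\ref{cor:all} are at least $ck^{-u}$.
\end{proof}

\section{Consequences and open problems}

Theorems~\ref{thm:one}, \ref{thm:main} and~\ref{thm:exact} show how far the two classifications in~\cite{AB} extend to approximate feasibility when $k$ is large. The strength one classification holds for every tolerance below $1/2$. The strength two classification holds exactly up to about $2/k$, and on almost all variables up to $(2+o(1))/\ln k$. None of these ranges can be enlarged. The examples in Lemma~\ref{lem:group} form a group, so requiring closure under composition, as isomorphism pruning does, does not raise the last threshold. These examples move almost every run, although by Theorem~\ref{thm:stab} they can alter each individual factor only rarely.

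Several questions remain. When $\ln(1/\rho)$ has the same order as $\ln k$, we have determined $\Delta_t(k,\rho)$ only up to a constant factor. For odd $t\ge3$, Corollary~\ref{cor:all} shows that the least positive defect is $(1+o(1))u!/k^u$, but we have not found its exact value. We have not made the lower bound on $k$ in Theorem~\ref{thm:exact} explicit. It would also be interesting to find the thresholds for arrays with more than two levels.

\end{document}
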